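# Path Following for Mixed Logit Pricing: A Counterexample and PSPACE-hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller pricing substitutable products under a finite mixed logit (MMNL) model. The method of Hanson and Martin shrinks all utility parameters until the problem is easy, and then restores them gradually while tracking a local maximum of the profit. Keller conjectured that, for a suitable sequence of scalings, it reaches a global maximum.

We first give an instance with one product and three segments on which every sequence of scalings fails, for any local solver that moves prices continuously in the direction of their partial derivatives.

We then show that locating the end of the path is PSPACE-hard, even to a constant error in the prices. This holds when all customers have the same price sensitivity and the path is an analytic curve of nondegenerate local maxima, with no turning points or bifurcations. Such a path can oscillate exponentially many times.

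Finally, for the same solvers and sufficiently fine sequences of scalings, it is PSPACE-hard to decide whether the method earns almost all of the optimal profit or almost none of it. This holds on instances where nearly optimal prices can be written down directly.

## 1 Introduction

A seller chooses prices $x_1,\dots,x_n$ for a population made up of finitely many segments, each choosing according to a multinomial logit (MNL) model. The aim is to solve

$$\max_{x\in\mathbb R^n}\Big\{\Pi(x)=\sum_m\gamma_m\sum_{i=1}^n x_i\,p_{i|m}(x)\Big\},$$

where $\gamma_m>0$ is the size of segment $m$ and $p_{i|m}$ is its probability of buying product $i$.

The profit can have many local maxima. Hanson and Martin [7] proposed to avoid the poor ones by following a path of solutions, starting from a model in which customers choose almost at random. Keller [8, Sections 5.7.4 and 5.8.3] combined their method with a fast first-order iteration and reported good results on random instances. The abstract of [8] conjectures that a suitable sequence of scalings leads to a global maximum.

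We establish limits on any guarantee for this method. Table 1 summarizes the results, in terms defined in Section 2. All of our instances have a single price sensitivity, common to every product and segment.

| Setting | Result | Theorem |
|---|---|---|
| Every schedule, every ascent solver | The method loses more than 2% on a fixed one-product instance. | 5.1 |
| The exact path, promised to be regular | Its endpoint is PSPACE-hard to approximate, and its length can be exponential. | 8.3 |
| All sufficiently fine schedules, every ascent solver | It is PSPACE-hard to distinguish nearly optimal profit from an exponentially small fraction of it. | 9.1 |

*Table 1: Summary of results.*

Section 2 presents the model and the method, Section 3 reviews related work, and Section 4 outlines the proofs, which occupy Sections 5 to 9.

## 2 The Mixed Logit Model and the Path-following Method

### 2.1 The Model

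A segment is described by a vector $v\in\mathbb R^n$ of valuations. At price sensitivity $b>0$, its choice probabilities and revenue are

$$p_i=\frac{e^{b(v_i-x_i)}}{1+\sum_j e^{b(v_j-x_j)}},\qquad R_b(x;v)=\sum_i x_ip_i .$$

We write $p_\emptyset=1-\sum_ip_i$ and $\sigma(u)=1/(1+e^{-u})$. An *instance* consists of rational weights $\gamma_m>0$, rational valuations $v^m$ and a true sensitivity $B$. We define

$$\Pi_b(x)=\sum_m\gamma_mR_b(x;v^m),\qquad 0<b\le B.$$

The true profit is $\Pi_B$. Multiplying all quality and sensitivity parameters by $t$, as in [7, 8], produces $\Pi_{tB}$, so we call $b$ the *scale*. We leave the weights unnormalized, since a common factor affects none of our statements.

For one segment, let $\rho_i=R+1/b-x_i$. Differentiation gives

$$\partial_iR=b\,p_i\rho_i,\tag{2.1}$$

$$h^\top\nabla^2R\,h=-b\sum_ip_i(1+b\rho_i)h_i^2+2b^2\Big(\sum_ip_i\rho_ih_i\Big)\Big(\sum_ip_ih_i\Big).\tag{2.2}$$

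Since $bx_i=bv_i-\ln p_i+\ln p_\emptyset$, Jensen's inequality gives

$$bR\le\sum_ip_i(bv_i-\ln p_i)-p_\emptyset\ln p_\emptyset\le\ln\Big(1+\sum_ie^{bv_i}\Big).\tag{2.3}$$

By (2.1), at a stationary point of $\Pi_b$ each $x_i-1/b$ is a weighted average of the segment revenues. Applied to the smallest price, this shows that all prices are at least $1/b$. By (2.3), the vectors $z=bx$ at stationary points therefore lie in a compact set independent of $b$.

In these coordinates, $b\Pi_b=\sum_m\gamma_mR_1(z;bv^m)$. At $b=0$ this is an MNL profit. Its only stationary point has all coordinates equal to the root of $z=1+ne^{-z}$, and its Hessian there is negative definite by (2.2). Hence, for all small $b$, $\Pi_b$ has a unique stationary point, and it is a nondegenerate maximum.

### 2.2 The Method

**Definition 2.1.** The *path* is the maximal continuous curve $b\mapsto x(b)$ of stationary points of $\Pi_b$ with negative definite Hessian that starts from this unique point. It is *regular* if it is defined on all of $(0,B]$.

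The path is analytic by the implicit function theorem. By the same theorem, it continues as long as it stays bounded and its Hessian stays uniformly negative definite.

In practice, the method visits finitely many scales and calls a local solver at each.

**Definition 2.2.** An *ascent* of a function $P$ is a locally absolutely continuous curve on $[0,\infty)$ that converges to a stationary point and satisfies $\dot x_i\,\partial_iP\ge0$ almost everywhere, for each $i$.

A *schedule* is a finite sequence of scales in $(0,B]$ that ends at $B$ and begins at a scale where the stationary point is unique. A *run* starts at that point. At each later scale, it moves to the limit of an ascent from its current point.

Ascents include gradient flow, which is bounded here and so converges by analyticity [10]. They also include convergent gradient flows with any positive diagonal preconditioner. Keller's update is the gradient times a positive diagonal matrix [8, Proposition 5.2 and equation (5.6)], so its small-step limit has this form. Solvers that jump across valleys are not covered.

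A statement holds *for all sufficiently fine schedules* if, for every sufficiently small initial scale, it holds for all increasing schedules with sufficiently small gaps.

We often use the following *barrier principle*, which is immediate from the definition. During an ascent, a price cannot arrive at a level from above while its partial derivative is positive, or from below while it is negative. In particular, by (2.1), all prices remain positive throughout a run.

**Lemma 2.3.** *Suppose $\nabla P(x^*)=0$ and $-\Lambda I\preceq\nabla^2P\preceq-\lambda I$ on the ball $|x-x^*|\le r$. Suppose $|\Delta(x,y)|\le\kappa$ and $|\nabla_x\Delta(x,y)|\le\kappa$ for $x$ in the ball and $y$ in a closed interval $Y$. Consider an ascent of $P+\Delta$ that starts with $y\in Y$ and $|x-x^*|\le d$, where $\Lambda d^2+4\kappa<\lambda r^2$.*

*Then $x$ stays in the ball as long as $y$ stays in $Y$. If $y$ never leaves $Y$, the limit satisfies $|x-x^*|\le\kappa/\lambda$.*

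*Proof.* The objective starts at no less than $P(x^*)-\Lambda d^2/2-\kappa$ and never decreases. On the boundary of the ball it is at most $P(x^*)-\lambda r^2/2+\kappa$, which is smaller. At the limit, $\lambda|x-x^*|\le|\nabla P(x)|\le\kappa$. □

Taking $\Delta=0$ and using compactness, runs with sufficiently fine schedules lie exactly on the path, up to any scale that the path reaches. When the path is regular, $x(B)$ is thus the unambiguous output of the method.

## 3 Literature Review: Pricing under MMNL Models and the Complexity of Path Following

Li et al. [9] show that concavity in market shares fails for MMNL models even with equal sensitivities. Van de Geer and den Boer [14] give a method with a global guarantee, whose cost grows exponentially with the number of segments. Zhu et al. [15] prove NP-hardness for discrete prices, and the deterministic limit of the problem is APX-hard [6].

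These hardness results make it implausible that a polynomial-time method always finds the optimum. They do not exclude success with a long schedule, and they say nothing about the path on instances whose optimum is easy to approximate. We know of no earlier complexity lower bound for following this path.

The closest result is that of Goldberg et al. [5], who prove PSPACE-completeness for homotopy methods that compute fixed points and equilibria of games. Our setting is more constrained. The homotopy is prescribed, the equations are the optimality conditions of an MMNL profit, and the path must consist of nondegenerate maxima with the parameter always increasing.

Exponentially long paths are known for convex regularization problems [4, 11], where the endpoint can nevertheless be computed efficiently. Schäffer and Yannakakis [12] prove PSPACE-hardness of the outcome of discrete local search.

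We borrow several ideas. Geometrically decreasing weights, which make an objective evaluate a circuit, are standard in local search reductions [12]. Saving a result and then running its computation backwards is due to Bennett [2]. Section 6 uses a multivariate form of the equal-revenue distribution from auction theory [3], and the classical formula that recovers a density of valuations from a surplus function [1].

## 4 Outline of the Proofs

In Section 5, we find a price at which the marginal profit is positive at every scale. No run can cross it from above, and the optimum lies below it.

In Section 6, we show that any smooth function of a bounded number of prices is, up to a constant and a small error, an MMNL profit on a box (Lemma 6.1). This supplies logic gates.

In Section 7, we arrange the gates into a circuit that evaluates a quantified Boolean formula while one input moves from high to low (Lemma 7.1). Overwriting a stored bit would destroy the local maximum being tracked. The circuit avoids this by rewinding each computation before reusing its gates.

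The gates work only at scales near $B$. In Section 8, we add one large *guide* segment, which controls every price at smaller scales. Its influence fades first on the gates and then on the input, so that the change of scale itself drives the computation (Theorem 8.3).

In Section 9, the output of the circuit either traps or releases the price of one very profitable product (Theorem 9.1).

## 5 An Instance on Which Every Schedule Fails

**Theorem 5.1.** *Consider one product, $B=1000$, and three segments with valuations $1,2,3$ and weights $0.52,\,0.16,\,0.32$. The optimal profit exceeds $0.989$. Every run, for every schedule, increasing or not, ends with profit below $0.961$.*

*Proof.* Let $u=b/2$ and $h(w)=\sigma(w)-w\sigma'(w)$. Then

$$\Pi_b'(3/2)=0.16-2.04\,u\sigma'(u)+0.36\,\sigma(-u)+0.32\,h(3u).$$

The function $u\sigma'(u)$ is largest where $u\tanh(u/2)=1$. At that point $u<1.5436$ and its value is $(u-1/u)/4<0.224$. The first two terms therefore sum to more than $-0.297$.

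The function $\sigma(-u)$ is decreasing, and $h'(w)=-w\sigma''(w)\ge0$ for $w\ge0$. Evaluating at the endpoints of each interval gives these lower bounds.

| Range of $u$ | $\sigma(-u)$ | $h(3u)$ | Last two terms |
|---|---|---|---|
| $[0,\,0.45]$ | 0.389 | 0.500 | 0.300 |
| $[0.45,\,0.75]$ | 0.320 | 0.573 | 0.298 |
| $[0.75,\,1.4]$ | 0.197 | 0.710 | 0.298 |
| $[1.4,\,2]$ | 0.119 | 0.924 | 0.338 |
| $[2,\infty)$ | 0 | 0.982 | 0.314 |

Thus $\Pi_b'(3/2)>0$ for every $b$. Since the profit tends to zero as $x\to\infty$, there is always a stationary point above $3/2$. Every run starts at such a point, and by the barrier principle it stays above $3/2$.

At $b=B$ and $x\ge3/2$, the first segment contributes less than $10^{-4}$. The other two together contribute at most:

- $0.48x$ for $x\le2$;
- $0.4x$ for $2\le x\le2.4$;
- $0.96+10^{-4}$ for $x\ge2.4$.

The profit is therefore below $0.961$. On the other hand, $\Pi_B(0.99)\ge0.99\,\sigma(10)>0.989$. □

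## 6 Realizing Smooth Functions as Profits

**Lemma 6.1.** *Let $F\in C^\infty(\mathbb R^k)$ and $\eta>0$. For every sufficiently large $B$, there is a finite collection of segments on $k$ products, with positive rational weights and rational valuations, whose profit $\Psi_B$ has the following property. All first and second partial derivatives of $\Psi_B-F$ are at most $\eta$ in absolute value on $[1,5]^k$.*

*Proof.* We begin with a continuum of deterministic customers. Let $f$ be a smooth function on $\mathbb R^k$ that is integrable together with all of its derivatives. Define the demands

$$P_i^f(x)=\int_{C_i}f(x+u)\,du,\qquad C_i=\{u:u_i>0,\ u_i>u_j\text{ for all }j\ne i\}.$$

These functions have bounded derivatives of all orders.

By the random utility representation of the MNL model, the logit demand $\int p_i(x;v)f(v)\,dv$ equals $\mathbb E\,P_i^f(x-\zeta/b)$. Here $\zeta$ is a vector of differences of standard Gumbel variables. The logit demands therefore converge uniformly to $P_i^f$ as $b\to\infty$, and so do their derivatives. In particular $\partial_jP_i^f=\partial_iP_j^f$, because logit demands have this symmetry.

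*A population with constant revenue.* Let $f_0\ge0$ be smooth and equal to $|v|^{-k-1}$ for $|v|\ge1/2$. If every price exceeds $1/2$, only customers with $|v|>1/2$ buy. On this region, $P_i=P_i^{f_0}$ is homogeneous of degree $-1$. Symmetry and Euler's theorem give

$$\partial_j\sum_ix_iP_i=P_j+\sum_ix_i\,\partial_iP_j=0.$$

*A perturbation with revenue $F$.* The function $-\int_{1/|x|}^1F(sx)\,ds/s$ solves $-x\cdot\nabla W=F$. Multiplying it by a cutoff, we obtain a smooth $W$ with compact support in $(1/2,\infty)^k$ that solves this equation near $[1,5]^k$. Let

$$g=\partial_1\cdots\partial_k\sum_j\partial_jW.$$

Integrating first over the coordinates other than $i$ gives

$$P_i^g(x)=\int_0^\infty\sum_j\partial_j\partial_iW(x+s\mathbf 1)\,ds=-\partial_iW(x).$$

Hence $\sum_ix_iP_i^g=F$ near the box.

For a large constant $A$, the function $f=Af_0+g$ is nonnegative. Its deterministic revenue is $F$ plus a constant near the box. For large $B$, the first and second derivatives of its logit revenue are within $\eta/2$ of those of $F$.

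Fix such a $B$. On the box, the first and second derivatives of $R_B(x;v)$ are bounded uniformly in $v$, and they are jointly continuous. We can therefore truncate the integral over $v$ and replace it by a Riemann sum with rational data, at a further cost of at most $\eta/2$. □

## 7 A Circuit That Rewinds Its Computations

It is PSPACE-complete to decide the truth of a formula

$$\Phi=Q_1\xi_1\cdots Q_\ell\xi_\ell\ \varphi(\xi),$$

where each $Q_k$ is $\exists$ or $\forall$ and $\varphi$ is a conjunction of $J$ clauses, each on three distinct variables [13]. Let $\Phi_k(\xi_1,\dots,\xi_{k-1})$ be the truth value of $Q_k\xi_k\cdots Q_\ell\xi_\ell\,\varphi$. Thus $\Phi_1=\Phi$ and $\Phi_{\ell+1}=\varphi$.

### 7.1 Signals and Targets

Fix smooth functions $D,T:\mathbb R\to[0,1]$ such that

$$D=0\text{ on }(-\infty,0.3],\qquad D=1\text{ on }[0.5,\infty),$$

$$T=0\text{ on }(-\infty,0.2]\cup[0.6,0.8],\qquad T=1\text{ on }[0.3,0.5]\cup[0.9,\infty).$$

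Let $H(s)=1-D(s-0.3)$, which is $0$ for $s\ge0.8$ and $1$ for $s\le0.6$. Let $E(s)=1-D(2s+0.1)$, which is $0$ for $s\ge0.2$ and $1$ for $s\le0.1$.

The circuit has $N=3\ell+J+1$ real *signals*, in the order

$$(u_1,\dots,u_N)=(s_1,\dots,s_\ell,\ c_1,\dots,c_J,\ a_\ell,o_\ell,\ \dots,\ a_1,o_1,\ q).$$

We write $o_{\ell+1}$ for $c_J$. Each signal $u_i$ has a *target* $\tau_i(u)\in[0,1]$.

| Signal | Role | Target |
|---|---|---|
| $s_1$ | main clock | $0$ |
| $s_{k+1}$ | inner clock | $T(s_k)$ |
| $c_j$ | first $j$ clauses | $D(c_{j-1})\,\chi_j\big(D(s_1),\dots,D(s_\ell)\big)$ |
| $a_k$ | memory | $(1-H(s_k))\,D(o_{k+1})+H(s_k)\,D(a_k)$ |
| $o_k$ | value of $\Phi_k$ | $\mathrm{op}_k\big(D(a_k),D(o_{k+1})\big)$ |
| $q$ | output | $1-D(o_1)E(s_1)$ |

Here $D(c_0)=1$, and $\chi_j$ is the multilinear extension of clause $j$. The function $\mathrm{op}_k$ is the multilinear extension of OR if $Q_k=\exists$, and of AND if $Q_k=\forall$.

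Each target depends on at most four earlier signals and on no later signal. Only the memories depend on themselves.

As $s_k$ falls from $1$ to $0$, level $k$ performs five steps:

1. It runs the inner levels with $\xi_k=1$.
2. It stores their answer in $a_k$.
3. It rewinds the inner levels.
4. It changes $\xi_k$ to $0$.
5. It runs the inner levels again.

### 7.2 Correctness

We write $u\approx\beta$ for $|u-\beta|\le0.1$.

**Lemma 7.1.** *Let $u(b)$ be continuous on an interval with least element $b_1$, and let $b_2>b_1$. Suppose that:*

- *for $b\le b_2$, we have $s_1\ge0.9$ and $u_i\ge\tau_i(u)-0.1$ for all $i$;*
- *for $b\ge b_2$, we have $u_i\approx\tau_i(u)$ for all $i\ge2$.*

*Then the following hold throughout the interval.*

*(i) $\partial\tau_i/\partial u_i=0$ for every $i$.*

*(ii) If $s_1\le0.2$, then $o_1\approx\Phi$.*

*Proof.* If $s_j\in[0.3,0.5]\cup[0.9,\infty)$, then $s_{j+1}\ge0.9$, and hence all later clocks are at least $0.9$. In particular, all clocks are at least $0.9$ for $b\le b_2$.

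Put $\xi_j=D(s_j)$. It also follows that $\xi_1,\dots,\xi_{k-1}\in\{0,1\}$ whenever $s_k<0.9$. Being continuous, these values are constant on any interval on which $s_k<0.9$.

We prove the following statement by downward induction on $k$:

$$s_k\in(-\infty,0.2]\cup[0.6,0.8]\quad\Longrightarrow\quad o_{k+1}\approx\Phi_{k+1}(\xi_1,\dots,\xi_k).\tag{7.1}$$

For $k=\ell$, all the $\xi_j$ are Boolean. Induction on $j$ then shows that $D(c_j)$ is the conjunction of the first $j$ clauses, and that $c_j$ is within $0.1$ of it.

Assume (7.1) for $k$, and consider a scale $b$ with $s_k(b)<0.8$. Let $b'$ be the last earlier scale at which $s_k=0.8$. On $[b',b]$, the bit

$$\beta=\Phi_{k+1}(\xi_1,\dots,\xi_{k-1},1)$$

is constant. At $b'$ we have $H(s_k)=0$ and $\xi_k=1$, so (7.1) gives $a_k\approx\beta$.

At every point of $[b',b]$, either $H(s_k)=1$, or else $s_k\in[0.6,0.8]$ and $D(o_{k+1})=\beta$. Thus, whenever $|a_k-\beta|<0.3$, the target of $a_k$ equals $\beta$, and so $a_k\approx\beta$. By continuity, $a_k\approx\beta$ on all of $[b',b]$.

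If $s_k(b)\le0.2$, then $\xi_k=0$, and (7.1) yields

$$o_k\approx\mathrm{op}_k\big(\beta,\ \Phi_{k+1}(\xi_1,\dots,\xi_{k-1},0)\big)=\Phi_k(\xi_1,\dots,\xi_{k-1}).$$

The hypothesis of (7.1) for $k-1$ implies $s_k\le0.1$, so this completes the induction. The case $k=1$ of the last display is (ii).

For (i), the only derivative to check is $H(s_k)D'(a_k)$. The first factor vanishes if $s_k\ge0.8$. Otherwise $a_k$ is within $0.1$ of a bit, and the second factor vanishes. □

## 8 Hardness of Following a Regular Path

### 8.1 The Instance

There are products $0,1,\dots,N$. For $i\ge1$, the price $x_i=2+u_i$ represents signal $i$. Define

$$F_i=\int_0^{u_i}(\tau_i-u_i)\,du_i,\qquad\text{so that}\qquad\partial_iF_i=\tau_i-u_i.$$

Up to renaming their at most five arguments, the $F_i$ belong to a fixed finite list.

**Constants.** We apply Lemma 6.1 to this list with $\eta=0.01$ and a common integer $B\ge25$. By continuity, there is $b_1\in[0.9B,B)$ such that the errors are at most $0.02$ at all scales in $[b_1,B]$.

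Let the integer $C$ bound all first and second partial derivatives of the resulting profits, on their boxes and at these scales. Put $\varepsilon=(100C)^{-2}$.

Choose $b_2\in(b_1,B)$ and rational numbers $\alpha,\alpha_1$ such that

$$b_1\alpha<\ln2<b_2\alpha,\qquad b_2\alpha_1<\ln2<B\alpha_1.\tag{8.1}$$

Note that $\alpha_1<\alpha$. None of these constants depends on the formula.

**Segments.** Let $K=C_0N$, where $C_0$ is a sufficiently large integer constant. Put $\omega=2^{-K}$ and $w_i=\omega\varepsilon^i$.

- *Gate $i$* consists of the segments that realize $F_i$, with their weights multiplied by $w_i$. They assign valuation $-\alpha K$ to every product that is not an argument of $F_i$.
- The *guide* is one segment of weight $1$. Its valuations are $v_0=4$, $v_1=-\alpha_1K$, and $v_i=-\alpha K$ for $i\ge2$.

There are $O(N)$ segments, and the instance can be constructed in polynomial time. The gates have total weight $O(\omega)$.

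**Estimates.** We call a quantity *negligible* if it is bounded by $e^{C_1N-c_1K}$ for absolute constants $C_1,c_1>0$. Taking $C_0$ large makes each such quantity below as small as required.

In the rest of this section, $p_i$, $R$ and $\rho_i$ refer to the guide. Let $Z=5B+\ln(N+3)+1$. On the region where $0\le bx_j\le Z+1$ for all $j$, we have

$$p_0\ge\frac1{\mathrm{poly}(N)},\qquad\frac{e^{bv_i}}{\mathrm{poly}(N)}\le p_i\le e^{bv_i}\quad(i\ge1).\tag{8.2}$$

If also $b\ge b_1$, then $b\rho_0$ differs negligibly from $1-bx_0\sigma(b(x_0-4))$. This expression is decreasing for $x_0\ge0$. Since $b>20$, it has a simple root $\bar x(b)\in(3.5,4)$. Consequently, on this region and for $b\ge b_1$,

$$\rho_0\text{ negligible}\quad\Longrightarrow\quad x_0-\bar x(b)\text{ and }R+1/b-\bar x(b)\text{ negligible}.\tag{8.3}$$

### 8.2 The Path at Small Scales

**Lemma 8.1.** *The path exists on $(0,b_1]$, and every price in $x(b_1)$ is negligibly far from $\bar x(b_1)$. At any point with the latter property, $\nabla^2\Pi_{b_1}\preceq-\omega I$.*

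*Proof.* Consider $b\le b_1$ and the region of (8.2). Since $b_1\alpha<\ln2$, the guide accounts for all but a negligible fraction of the demand for each product. For every segment, the quantities corresponding to $b\rho_i$ are $O(Z)$, because its revenue lies between zero and the largest price.

At a stationary point in the region, (2.1) therefore shows that each $b\rho_i$ is negligible. Wherever each $b\rho_i$ is negligible, summing (2.2) over the segments and using the Cauchy–Schwarz inequality gives

$$h^\top\nabla^2\Pi_b\,h\le-\frac b2\sum_ip_ih_i^2.$$

By (2.3), stationary points in the region satisfy $1\le bx_i\le Z+1/2$, so none lies on its boundary. The path starts inside the region, cannot leave it, and stays nondegenerate. It thus reaches $b_1$, where (8.3) gives its location.

Finally, at any point negligibly far from $\bar x(b_1)\mathbf 1$, each $b_1\rho_i$ is negligible. The last claim follows from the display above, (8.1) and (8.2). □

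### 8.3 The Path During the Computation

**Lemma 8.2.** *The path is regular. On $[b_1,B]$ its prices lie in $[1.95,4.1]$, its signals satisfy the hypotheses of Lemma 7.1, and $\nabla^2\Pi_b\preceq-(w_N/3)I$. Moreover, $s_1(B)\le0.1$.*

*Proof.* **Stationary points.** Consider any stationary point in $[1,5]^{N+1}$ at a scale $b\ge b_1$. The equation for product $0$ makes $\rho_0$ negligible. By (8.3), both $x_0$ and $\mu=R+1/b$ lie in $(3.4,4.1)$.

Dividing the equation for product $i\ge1$ by $w_i$ gives

$$u_i-\tau_i(u)=\theta_i+e_i,\qquad\theta_i=\frac{b\,p_i(\mu-x_i)}{w_i},\qquad|e_i|\le0.05.\tag{8.4}$$

The error $e_i$ has three sources:

- The approximation in gate $i$ contributes at most $0.02$.
- Later gates contribute at most $C\sum_{j>i}\varepsilon^{j-i}\le2C\varepsilon$.
- Products to which a gate assigns valuation $-\alpha K$ change first and second derivatives of the profit by at most $\omega\,\mathrm{poly}(N)e^{-b_1\alpha K}$. This is a negligible multiple of $w_N$.

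If $x_i\ge\mu$, the left side of (8.4) exceeds $0.4$ while $\theta_i\le0$, which is impossible. Thus $x_i<\mu$ and $\theta_i>0$. It follows that $u_i\ge\tau_i-0.05$ and $x_i\in[1.95,4.1]$. In particular, the path cannot leave $[1,5]^{N+1}$.

Now (8.1) and (8.2) have three consequences.

- For $b\le b_2$, the ratio $w_1/p_1$ is negligible. Since $\theta_1\le3$, so is $\mu-x_1$, and hence $s_1\ge0.9$.
- For $b\ge b_2$ and $i\ge2$, $\theta_i$ is negligible, and hence $u_i\approx\tau_i$.
- For $b=B$, $\theta_1$ is also negligible, and hence $s_1\le0.1$.

Lemma 7.1 therefore applies to the path for as long as it exists.

**The Hessian.** By Lemma 7.1(i), $\partial_i^2F_i=-1$ along the path. Consider the Hessian of the gates in the coordinates $1,\dots,N$, omitting the third source of error above. Divide its $(i,j)$ entry by $\sqrt{w_iw_j}$.

The diagonal entries are then at most $-0.98+2C\varepsilon$. Only gates with index at least $\max(i,j)$ affect entry $(i,j)$, so the off-diagonal entries are at most $2C\varepsilon^{|i-j|/2}$ in absolute value. In each row these sum to less than $0.05$. The gates thus contribute at most $-\frac12\sum_{i\ge1}w_ih_i^2$ to the quadratic form.

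For the guide, $\rho_i>0$ for $i\ge1$, and both $\rho_0$ and $\sum_ip_i\rho_i^2$ are negligible. By (2.2) and the Cauchy–Schwarz inequality, it contributes at most $-\frac b2\sum_ip_ih_i^2\le-w_Nh_0^2$.

Restoring the omitted error, we obtain $\nabla^2\Pi_b\preceq-(w_N/3)I$. The path is bounded and uniformly nondegenerate, so it continues to $B$. □

### 8.4 The Endpoint and the Length of the Path

**Theorem 8.3.** *There is an absolute constant $B$ and a polynomial-time map from formulas $\Phi$ to MMNL instances with common sensitivity $B$, $N+1$ products and $O(N)$ segments, such that:*

*(i) the path is regular, and all prices in $x(B)$ lie in $[1,5]$;*

*(ii) $x_N(B)\le2.1$ if $\Phi$ is true, and $x_N(B)\ge2.9$ if $\Phi$ is false;*

*(iii) the price $x_\ell(b)$ crosses the interval $[2.1,2.9]$ at least $3^{\ell-1}$ times.*

*Hence it is PSPACE-hard to approximate the endpoint of a regular path to within $1/3$ in every price. The length of the path over a fixed interval of scales can be exponential in the numbers of products and segments.*

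*Proof.* Part (i) follows from Lemma 8.2.

At $b=B$ we have $s_1\le0.1$. Thus $E(s_1)=1$, and Lemma 7.1(ii) gives $q\approx1-\Phi$. This is (ii).

On $[b_2,B]$, the clock $s_1$ crosses $[0.1,0.9]$. During each such crossing by $s_k$, that clock visits the values $0.9,\,0.7,\,0.4,\,0.1$ in this order or its reverse. The corresponding targets of $s_{k+1}$ are $1,0,1,0$, so $s_{k+1}$ makes at least three crossings. This proves (iii). For the last assertion, take formulas with one clause. □

We also record a consequence of Lemma 7.1(ii) and the target of $q$:

$$x_N(b)\ge2.9\ \text{ on }[b_1,b_2],\quad\text{and on all of }[b_1,B]\text{ if }\Phi\text{ is false}.\tag{8.5}$$

## 9 Hardness of Predicting the Profit

In Theorem 8.3, the truth of $\Phi$ changes a price but has little effect on the profit. We now make almost the entire profit depend on it. The path of the new instance need not be regular, so the result is stated for runs.

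**Theorem 9.1.** *There is a polynomial-time map from formulas $\Phi$ to MMNL instances with common sensitivity $B$ and $N+2$ products, with the following property. Let $\Pi^*$ be the optimal profit. For all sufficiently fine schedules, every run ends with profit*

*(i) at least $(1-2^{-N})\Pi^*$ if $\Phi$ is true;*

*(ii) at most $2^{-N}\Pi^*$ if $\Phi$ is false.*

*Distinguishing the two cases is therefore PSPACE-hard. In both cases, prices that earn at least $(1-2^{-N})\Pi^*$ can be computed in polynomial time.*

*Proof.* Let $K'=C'K$ for a sufficiently large integer constant $C'$. Put $w=2^{-K'}$ and $V=4^{K'}$. To the instance of Section 8 we add one product, with price $y$, and two segments.

- The *trap* has weight $w$. It values the new product at $4.5$ and product $N$ at $2.5$.
- The *prize* has weight $0.8Bw$. It values the new product at $V$.

Every valuation not yet specified is $-\alpha K'$. We continue to write $\Pi_b$ and $x(b)$ for the original instance, and we write the new profit as $\Pi_b(x)+\Delta_b(x,y)$.

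For $b\ge b_1$, $x\in[1,5]^{N+1}$ and $y\in[0,5]$, both $|\Delta_b|$ and $|\nabla_x\Delta_b|$ are at most

$$\kappa=\mathrm{poly}(N)\,\big(w+e^{-b_1\alpha K'}\big).$$

**Step 1: The run follows $x(b)$ while $y\le5$.** Let $\lambda=w_N/6$. The second and third derivatives of $\Pi_b$ are bounded by $\mathrm{poly}(N)$ on $[1,5]^{N+1}$. By Lemma 8.2, the Hessian hypothesis of Lemma 2.3 holds around $x(b)$ for all $b\ge b_1$, with $\Lambda=\mathrm{poly}(N)$ and $r=\lambda/\mathrm{poly}(N)\le0.05$. For large $C'$, its remaining inequality holds with $d=2\kappa/\lambda$.

For $b\le b_1$, on the region of (8.2), the guide still accounts for all but a negligible fraction of the demand for each product. For the new product, its demand is at least $e^{-b\alpha K'}/\mathrm{poly}(N)$, while all other demand is $O(\omega e^{-b\alpha K'}+w)$.

The proof of Lemma 8.1 therefore applies to the new instance. Its path reaches a point $(x',y')$ at scale $b_1$ whose prices are all negligibly far from $\bar x(b_1)$. In particular, $y'<4.1$. Since $|\nabla\Pi_{b_1}(x')|\le\kappa$, the Hessian bound of Lemma 8.1 on the segment from $x(b_1)$ to $x'$ gives $|x'-x(b_1)|\le\kappa/\lambda$.

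A run with a sufficiently fine schedule follows the new path up to $b_1$. From then on, we apply Lemma 2.3 at each successive scale, with $Y=[0,5]$. As long as $y$ has not exceeded $5$, the other prices stay within $0.05$ of $x(b)$.

**Step 2: The trap holds while $x_N(b)\ge2.9$.** For any segment, (2.1) can be written as

$$\partial_yR=p_y-b\,p_y\Big(p_\emptyset\,y+\sum_{i=0}^Np_i(y-x_i)\Big).\tag{9.1}$$

Consider $y=4.5$, with all other prices at most $4.2$ and $x_N\ge2.8$.

The original segments have revenue below $4.3$, so their contributions to the derivative in $y$ are negative. For the prize, (9.1) is at most $1$. For the trap, $p_y=p_\emptyset\ge0.49$, so (9.1) is at most $\frac12-1.08b\le-b$.

The total derivative is at most $w(0.8B-b)<0$, and $y$ cannot reach $4.5$.

By (8.5), $y<4.5$ at all scales in $[b_1,b_2]$. If $\Phi$ is false, this persists to the end, and the final profit is $O(1)$.

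**Step 3: If $\Phi$ is true, the price escapes.** Let $b\ge b_2$, and recall that all prices are positive. A segment that values the new product at $v$ satisfies $\partial_yR\ge-by\,e^{b(v-y)}$.

The original segments therefore contribute at least $-2e^{-b_2\alpha K'}$ to the derivative in $y$. By (8.1), this is a negligible multiple of $w$. For $y\ge5$, the trap contributes at least $-0.01Bw$.

For $0\le y\le V-\sqrt V$, the prize has $1-p_y\le(N+2)e^{-b\sqrt V}$. It therefore contributes at least $0.79Bw$.

The derivative is thus positive for $y\in[5,V-\sqrt V]$, whatever the other positive prices are. If $y$ ever exceeds $5$ at a scale above $b_2$, it never returns to $5$, and its final value exceeds $V-\sqrt V$.

Suppose instead that $y\le5$ at all scales from $b_1$ on. By Step 1 and Theorem 8.3, the final point has $x_N\le2.2$. For the trap, this gives $p_\emptyset\le e^{-0.3B}$. We bound the term for product $N$ in (9.1) in two cases.

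- If $y-x_N\le2.4$, then $p_yp_N(y-x_N)\le0.6$, since $p_yp_N\le1/4$.
- If $y-x_N>2.4$, then $p_y\le e^{-0.4B}$.

The terms for the other products are negligible. In either case the trap contributes at least $-0.65Bw$. The total derivative is positive, which contradicts stationarity. Hence the run ends with $y>V-\sqrt V$.

**Step 4: Comparing profits.** By (2.3), every segment other than the prize has revenue $O(\log N)$ at scale $B$, and

$$\Pi^*\le0.8BwV+O(\log N),\qquad wV=2^{K'}.$$

Setting $y=V-\sqrt V$ and all other prices to zero earns at least $0.8Bw(V-\sqrt V-1)$. This is at least $(1-2^{-N})\Pi^*$, which proves the last assertion of the theorem. It also shows that $\Pi^*\ge2^{K'}$, so Step 2 gives (ii).

If $\Phi$ is true, then at the final point $y-1/B$ is a weighted average of the segment revenues. Every revenue other than that of the prize is smaller than this number. The prize therefore has revenue at least $y-1/B\ge V-\sqrt V-1$, which gives (i). □

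## 10 Conclusions

For local solvers that follow ascents, no choice of scalings makes the method of Hanson and Martin globally optimal, even with one product. With sufficiently fine schedules, the method guarantees no positive fraction of the optimal profit, and deciding whether it succeeds on a given instance is PSPACE-hard.

Turning points, bifurcations and unequal price sensitivities are not needed for the endpoint to be hard to compute. Unless P = PSPACE, no polynomial-time algorithm reproduces the endpoint of every regular path.

Our hard instances use exponentially different segment weights. The number of segments in each gate is an absolute constant that we have not estimated. The results concern the worst case, and they are consistent with the good performance on random instances reported in [7, 8].
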